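# Quantized Compressive Sensing with Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact high-rate distortion of fixed-rate scalar quantization of compressive sensing (CS) measurements when both the thresholds and the decoder are optimal. Dai, Pham and Milenkovic obtained the constant $\pi\sqrt3/2$ for decoders that treat each measurement separately. We show that no decoder improves it when the ratio $\alpha$ of measurements to nonzero entries is at most one. For every $\alpha>1$ we find the optimal constant, which is strictly smaller, together with the exact reconstruction distortion and an optimal point density. Uniform quantizers then lose only a constant factor. The results hold for Subgaussian matrices and continuously distributed amplitudes, and the reconstruction formula is valid up to a sharp threshold on the ambient dimension.

## I. Introduction

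Compressive sensing acquires a $K$-sparse signal $X\in\mathbb R^N$ through $m$ linear measurements $Y=\Phi X$. A digital system keeps only $R$ bits of each measurement, most often by comparing it with fixed thresholds. The design problem is to place the thresholds, and to decode the bits, so that the average error is as small as possible.

Dai, Pham and Milenkovic [1, Theorem 1] studied Subgaussian matrices and signals, with each measurement reproduced from its own index. For the optimal and the optimal uniform scalar quantizer they proved
$$\lim_{R\to\infty}\lim_{K,m,N\to\infty}\frac{2^{2R}}{K}D^*_{SQ}(R)=\frac{\pi\sqrt3}{2},\qquad \lim_{R\to\infty}\lim_{K,m,N\to\infty}\frac{2^{2R}}{KR}D^*_{u,SQ}(R)=\frac43\ln2. \tag{1}$$
These are the constants of a Gaussian source [2], [3]. Decoding the indices jointly can do better [4]. The best relative error is known to have order $2^{-R}K/m$ up to logarithmic factors; see the survey [5] and Chen and Yuan [6]. Sun and Goyal [7] approximated the best quantizer for the lasso. Kamilov, Goyal and Rangan [8] optimized quantizers numerically for message passing, and Laska et al. [9] observed that deliberate saturation can help. Barbier et al. [10] proved a variational formula for the Bayes error with a fixed output channel and an i.i.d. prior, so that $K$ is proportional to $N$. For additive noise, Wu and Verdú [11] studied the noise sensitivity of optimal decoders. The survey [5, Section 2.2.1] lists optimal scalar quantizer design for CS as an open problem.

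We solve this problem at high rate when $m/K$ tends to a finite limit $\alpha>1$. We keep the encoders of [1] and optimize over all decoders. The first constant in (1) is then replaced by a smaller, explicit function of $\alpha$, and the factor $R$ in the second limit disappears. We also obtain the exact distortion of the signal, for which [1] states only bounds. The rate may grow with $K$, and $K/N$ may tend to zero.

Our fixed-point equation is the formal high-resolution limit of those in [8], [10], but the proofs use neither paper. The lower bound combines the divergence theorem with a cavity argument for log-concave posteriors (compare [15]) and the second-moment method for projections [16]. The decoder adapts the optimal regression loss of Bean, Bickel, El Karoui and Yu [12]. Its analysis uses El Karoui's leave-one-out method [13] and a Hilbert-space comparison related to [14]. Here the regression noise is the quantization error, which depends on the matrix, and the support is unknown.

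Section II introduces the distortion functions and a scalar variational problem. Section III states the main results, Section IV describes the decoder, and Section V evaluates the constants. The proofs are in the Appendix.

## II. Preliminaries

### A. Compressive Sensing (CS)

Write $\Phi=A/\sqrt m$ and let $T$ be the support of $X$. We use the normalization
$$B=A/\sqrt K,\qquad Z=BX=\sqrt{m/K}\,Y,\qquad L=2^R.$$
The rows of $B$ are $b_1,\dots,b_m$. Note that $\|Y-\hat Y\|^2/K=\|Z-\hat Z\|^2/m$, where $\|\cdot\|$ denotes the Euclidean or operator norm. We write $B_D$ for the submatrix with columns $D$, and $B_{\mathcal A,D}$ when only the rows $\mathcal A$ are kept.

Throughout, $G$ is standard Gaussian with density $\phi$, and $U$ is uniform on $[-\frac12,\frac12]$ and independent of $G$.

### B. Scalar Quantization

A scalar quantizer $q$ of rate $R$ partitions $\mathbb R$ into at most $L$ intervals, called cells. It is chosen offline and applied to every coordinate. It is uniform if all its bounded cells have the same length. Define
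$$D^Y(R)=\inf_q \mathrm E\big\|Y-\mathrm E[Y\mid q(Y),\Phi]\big\|^2,\qquad D^X(R)=\inf_q \mathrm E\big\|X-\mathrm E[X\mid q(Y),\Phi]\big\|^2 .$$
Let $D^Y_u$ and $D^X_u$ be the infima over uniform quantizers. The functions in (1) use the same encoders with a restricted decoder, so $D^Y\le D^*_{SQ}$ and $D^Y_u\le D^*_{u,SQ}$.

### C. A Scalar Variational Problem

For $s\ge0$ and for a function $\lambda\ge0$, put
$$F(s)=\mathrm E\Big[\big(\mathrm E[G\mid U+sG]\big)^2\Big],\qquad I(\lambda)=\int\phi(z)F(\lambda(z))\,dz .$$
Define
$$\Psi(S)=\sup_{\lambda\ge0,\ \int\lambda\le1}I(S\lambda),\qquad \Psi_u(S)=\sup_{t>0}\ \Pr(|G|\le t)\,F\Big(\frac S{2t}\Big).$$
Let $M(S)=S^2(1-\Psi(S))$, and define $M_u$ from $\Psi_u$ in the same way. Finally, let $\kappa=2\int\phi(x)^2/\Pr(G\le x)\,dx\approx1.806$.

**Proposition 1.**

1. $F$ is continuous and strictly increasing, with $\frac{12s^2}{1+12s^2}\le F(s)<1$. The ratio $F(s)/s$ increases to $\kappa$ as $s\downarrow0$.
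2. Both suprema are attained, and $\Psi,\Psi_u$ are increasing bijections from $[0,\infty)$ to $[0,1)$. For each $S>0$ there is $\eta>0$ such that a maximizer for $\Psi(S)$ is given by
$$S\lambda(z)\in\arg\max_{s\ge0}\{\phi(z)F(s)-\eta s\}. \tag{2}$$
3. $M$ and $M_u$ are nondecreasing. Moreover $M(S)<\pi\sqrt3/2$, and $M(S)\to\pi\sqrt3/2$ as $S\to\infty$.

The proof is in Appendix B. For $\alpha>1$ we can therefore define
$$\Gamma(\alpha)=\big[\Psi^{-1}(1/\alpha)\big]^2=\min\Big\{\Big(\int s(z)\,dz\Big)^2:\ s\ge0,\ \int\phi(z)F(s(z))\,dz=\frac1\alpha\Big\},$$
and $\Gamma_u(\alpha)=[\Psi_u^{-1}(1/\alpha)]^2$.

## III. Distortion Analysis

**Assumptions I:**

1. The entries of $A$ are i.i.d. with a fixed Subgaussian law of mean zero and variance one.
2. $X$ is independent of $A$, and $T$ is uniform among the sets of size $K$. The nonzero entries are i.i.d. with a fixed Subgaussian law of mean zero and variance one. This law has a bounded, almost everywhere continuous density $f$.
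3. Limits are taken along any sequence with $K,R\to\infty$, $m/K\to\alpha\in(0,\infty)$ and $\limsup R/\log_2K<1/2$.

The ambient dimension enters through
$$\theta=\limsup\frac{\log_2(N/K)}{R}.$$
If $N/K$ is bounded, then $\theta=0$. Since $R$ may grow arbitrarily slowly, a diagonal argument then gives the results in the iterated form (1), with either $\liminf$ or $\limsup$ as the inner limit.

### A. Distortion of Scalar Quantization

**Theorem 1.** Under Assumptions I the following hold.

1. If $\alpha\le1$, then $\displaystyle\lim\frac{2^{2R}}KD^Y(R)=\frac{\pi\sqrt3}2$.
2. If $\alpha>1$ and $\theta<\alpha-1$, then
$$\lim\frac{2^{2R}}KD^Y(R)=\Big(1-\frac1\alpha\Big)\Gamma(\alpha)<\frac{\pi\sqrt3}2 .$$
3. If $\alpha>1$ and $\theta=0$, then $\displaystyle\lim\frac{2^{2R}}KD_u^Y(R)=\Big(1-\frac1\alpha\Big)\Gamma_u(\alpha)$.

The idea is as follows. Suppose the error per nonzero entry is $S^2/L^2$. The other measurements then predict $Z_i$ up to a Gaussian error of that variance. Under a point density $\lambda$, the index of $Z_i$ removes a fraction $I(S\lambda)$ of this variance. The divergence theorem forces these $m$ fractions to add up to $K$, which gives $\alpha I(S\lambda)=1$. The proof occupies Appendices C–E.

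*Remark 1.* Since $F(s)\le\kappa s$, the point density (2) vanishes wherever $\kappa\phi(z)<\eta$. It has compact support, unlike the classical density proportional to $\phi^{1/3}$.

### B. Reconstruction Distortion

**Theorem 2.** Under Assumptions I the following hold.

1. If $\alpha>1$ and $\theta<\alpha-1$, then $\displaystyle\lim\frac{2^{2R}}KD^X(R)=\Gamma(\alpha)$.
2. If $\alpha>1$ and $\theta=0$, then $\displaystyle\lim\frac{2^{2R}}KD^X_u(R)=\Gamma_u(\alpha)$.
3. If $\alpha\le1$, or if $\liminf R^{-1}\log_2(N/K)>\alpha-1$, then $\displaystyle\frac{2^{2R}}KD^X(R)\to\infty$.

*Remark 2.* The finite limits in both theorems are unchanged if the decoder is told $T$ and each coordinate has its own quantizer. Thus not knowing the support costs nothing below the threshold $\log_2(N/K)=(\alpha-1)R$, and costs an unbounded factor above it.

*Remark 3.* Section III-E of [1] states a reconstruction lower bound that is close to $\pi\sqrt3/2$ when the restricted isometry constant is small. Theorem 2 and Section V show that the optimal distortion can be far below it. The argument in [1] overlooks that least squares discards the part of the error orthogonal to the range of $\Phi_T$.

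*Remark 4.* The density in Assumption I.2 is not required for (1), and we do not treat discrete amplitudes. Quantizers with disconnected cells [17] are also outside the model. We leave open the behavior exactly at the threshold, and the asymptotics of $D_u^Y$ for $\alpha\le1$.

## IV. A Reconstruction Algorithm for Quantized CS

Let $\lambda$ be a step function that is positive on $[-t,t]$, vanishes elsewhere, and has integral one. Put $\alpha_t=\alpha\Pr(|G|\le t)$ and assume $\alpha_t>1$. There is a unique $S_\lambda$ with $\alpha I(S_\lambda\lambda)=1$.

We quantize $Z_i$ by splitting each step of $\lambda$ into equal cells of length $(1+o(1))/(L\lambda)$. The remaining $o(L)$ cells cover the tails in any way. Call $i$ *active* if $|Z_i|\le t$, and let $\mathcal A$ be the set of active indices. For $i\in\mathcal A$, the decoder knows the cell midpoint $\omega_i$ and the number $w_i=1/\lambda(Z_i)$.

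Fix $S\in(S_\lambda,S_\lambda+1]$ and put $\gamma=1/(\alpha I(S\lambda))<1$. Define a loss $\ell_w$ by
$$\zeta_w(y)=\gamma S\,\mathrm E[G\mid wU+SG=y],\qquad \ell_w'\big(y-\zeta_w(y)\big)=\zeta_w(y),\qquad \ell_w(0)=0. \tag{3}$$
Appendix D shows that $\ell_w$ is well defined and strongly convex.

**Algorithm 1.**

*Input:* $K$, $B$, and the quantization indices.

1. Choose a set $\hat T$ of size $K$ that minimizes the distance from $\omega_{\mathcal A}$ to the range of $B_{\mathcal A,\hat T}$.
2. Find $\hat x$ minimizing $\displaystyle\sum_{i\in\mathcal A}\ell_{w_i}\big(L(\langle b_i,x\rangle-\omega_i)\big)+RL\,\|x_{\hat T^c}\|_1$.

*Output:* the projection $\hat X$ of $\hat x$ onto the ball of radius $2\sqrt K$, and the projection $\hat Z$ of $B\hat x$ onto the ball of radius $2\sqrt m$.

Penalizing only outside an estimated support is an idea of Vaswani and Lu [18].

Step 1 is combinatorial. To replace it by a convex program, use the tail thresholds
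$$\pm tn/j,\qquad j=1,\dots,n, \tag{4}$$
with $n=\lceil\sqrt L\rceil$. For inactive $i$, let $\omega_i$ be the cell endpoint nearest to zero. The *basis pursuit variant* minimizes $\|x\|_1$ subject to $\|Bx-\omega\|\le\sqrt m\,L^{-1/3}$, and lets $\hat T$ index the $K$ entries of largest magnitude.

**Theorem 3.** Let Assumptions I hold with $\theta<\alpha_t-1$, and let $\epsilon>0$. If $S$ is close enough to $S_\lambda$, Algorithm 1 satisfies
$$\limsup\frac{L^2}K\mathrm E\|\hat X-X\|^2\le S_\lambda^2+\epsilon,\qquad \limsup\frac{L^2}m\mathrm E\|\hat Z-Z\|^2\le\Big(1-\frac1\alpha\Big)S_\lambda^2+\epsilon .$$
The same holds for the basis pursuit variant if $m\ge C_0K\log(eN/K)$, where $C_0$ depends only on the law of the matrix entries.

Under the usual CS sampling condition, two convex programs therefore come arbitrarily close to the optimal constant $\Gamma(\alpha)$.

## V. Evaluation of the Constants

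The bounds on $F$ in Proposition 1 give
$$\frac{2\pi}{\kappa^2\alpha^2}\le\Gamma(\alpha)\le\Gamma_u(\alpha)\le\inf_{t:\ \alpha_t>1}\frac{t^2}{3(\alpha_t-1)} .$$
For the first inequality, use $I(s)\le\kappa\phi(0)\int s$. For the last, take $s=(12(\alpha_t-1))^{-1/2}$ on $[-t,t]$.

At $\alpha=4$, choosing $t$ with $\alpha_t=2$ gives $0.120\le\Gamma(4)\le\Gamma_u(4)\le0.152$. The constant in Theorem 1 then lies between $0.090$ and $0.114$, compared with $2.72$ in (1).

As $\alpha\downarrow1$, Proposition 1 gives $(1-1/\alpha)\Gamma(\alpha)=M(\sqrt{\Gamma(\alpha)})\to\pi\sqrt3/2$. As $\alpha\to\infty$, both $\alpha^2\Gamma(\alpha)$ and $\alpha^2\Gamma_u(\alpha)$ tend to $2\pi/\kappa^2$. To see this, fix a constant $s$, choose $t$ with $\alpha_tF(s)=1$, and let first $\alpha\to\infty$ and then $s\downarrow0$. The integral $\kappa$ also occurs in Bayesian perceptron learning [19].

## Appendix

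Constants $c,C>0$ may change from line to line and do not depend on $K$, $N$ or $R$. Assumption I.3 gives $L\le K^{1/2-c}$.

### A. Results Used in the Proofs

Besides the Berry–Esseen theorem and standard Subgaussian estimates [20], we use four facts.

**(F1)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with mean $\bar z$ and standard deviation $d$ is at most $Cd^{-1}e^{-c|z-\bar z|/d}$. The variance of a nonnegative log-concave variable is at most its squared mean, with equality only for exponential laws [21], [22].

**(F2)** For a density proportional to $e^{-\Theta}$ on a convex set, with $\nabla^2\Theta\succeq \mathrm{Id}$, one has $\operatorname{Var}h\le\mathrm E\|\nabla h\|^2$ [23].

**(F3)** If log-concave densities $g_n$ converge weakly to $\phi$, then $\sup_ze^{|z|}|g_n(z)-\phi(z)|\to0$ [24].

**(F4)** Let $\xi$ have independent coordinates with $\sup_y\Pr(|\xi_i-y|\le\epsilon)\le p$. For an orthogonal projection $P$ of rank $d$, one has $\Pr(\|P\xi\|\le\epsilon\sqrt d)\le(Cp)^d$ [25].

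### B. Proof of Proposition 1

Let $g$ be a log-concave density and $Q$ an interval of positive mass. Let $h$ be $g$ conditioned on $Q$, with mean $\bar z$ and variance $v(g,Q)$. Define
$$\beta(g,Q)=\sum_{z\in\partial Q}|z-\bar z|\,h(z),$$
with boundary values taken from inside $Q$. This quantity is affine invariant. Fact (F1) and an integration by parts give, respectively,
$$\beta(g,Q)\le C\min\Big\{1,\frac{\sqrt{v(g,Q)}}{\operatorname{dist}(\bar z,\partial Q)}\Big\},\qquad \beta(\phi,Q)=1-v(\phi,Q). \tag{5}$$

Put $\Omega_Q(p,s)=\Pr(p+sG\in Q)\,\beta(\phi,(Q-p)/s)$ and $\bar m(a,b)=\mathrm E[G\mid a\le G\le b]$. For bounded $Q$,
$$\int\Omega_Q(p,s)\,dp=|Q|F\Big(\frac s{|Q|}\Big)=s\,\psi\Big(\frac{|Q|}s\Big), \tag{6}$$
where $\psi(w)=\int\phi(x)[\bar m(x,x+w)-\bar m(x-w,x)]\,dx$. The middle expression follows from (5), because $\Pr(p+sG\in Q)/|Q|$ is the density of a uniform point of $Q$ minus $sG$. The last follows by integrating the two boundary terms of $\beta$ separately. For a half-line the integral equals $\kappa s/2$.

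*Part 1.* The function $\psi$ increases to $\kappa$, and $F(s)/s=\psi(1/s)$.

The derivative of $v(\phi,[a,b])$ in $b$ is $h(b)[(b-\bar z)^2-v]$, which is positive by (F1). By symmetry, $v(\phi,Q)$ increases strictly when either endpoint moves outward. Now
$$1-F(s)=\mathrm E\,v\big(\phi,\,G+s^{-1}[U-\tfrac12,U+\tfrac12]\big),$$
and these intervals shrink as $s$ grows. So $F$ is strictly increasing. Together with the monotonicity and boundedness of $F(s)/s$, this gives continuity.

Next, $s^2(1-F(s))=e(s):=\mathrm E\operatorname{Var}(U\mid U+sG)$. The function $e$ is positive and nondecreasing, and tends to $1/12$. Linear estimation gives $e(s)\le s^2/(1+12s^2)$. This proves the bounds on $F$.

*Part 2.* Let $s_\eta(z)$ be the least maximizer in (2). It is a nonincreasing function of $\eta/\phi(z)$, is at most $\phi(z)/\eta$, and tends to infinity as $\eta\downarrow0$. A monotone function has countably many jumps, so dominated convergence shows that $\int s_\eta$ is continuous in $\eta$. Hence $\int s_\eta=S$ for some $\eta$. Integrating the pointwise optimality of $s_\eta$ gives $\Psi(S)=I(s_\eta)$.

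The supremum defining $\Psi_u$ is attained because its objective vanishes as $t\to0$ and as $t\to\infty$. Attainment and Part 1 make both functions strictly increasing. Their ratios to $S$ are bounded and nonincreasing, so they are continuous. Both tend to one.

*Part 3.* We have $M(S)=\inf_\lambda\int\phi\,e(S\lambda)/\lambda^2$, where the ratio is read as $S^2$ when $\lambda=0$. The integrand is nondecreasing in $S$, and the same argument applies to $M_u$. Taking $\lambda\propto\phi^{1/3}$ gives
$$M(S)<\tfrac1{12}\Big(\int\phi^{1/3}\Big)^3=\frac{\pi\sqrt3}2 .$$

Conversely, fix $\delta>0$. For large $S$ and all $\lambda\ge0$,
$$S^2(1-F(S\lambda))\ge\frac{1-\delta}{12(\lambda+\delta)^2}.$$
Indeed, either $S\lambda$ is so large that $e(S\lambda)\ge(1-\delta)/12$, or the left side is at least $c_\delta S^2$. Hölder's inequality on $[-r,r]$ now gives
$$M(S)\ge\frac{1-\delta}{12(1+2r\delta)^2}\Big(\int_{-r}^r\phi^{1/3}\Big)^3 .$$
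Let $S\to\infty$, then $\delta\to0$, then $r\to\infty$. ∎

### C. The Lower Bounds

Let $S_*=\Psi^{-1}(1/\alpha)$ if $\alpha>1$, and $S_*=\infty$ otherwise. We prove
$$\liminf \frac{L^2D^X}K\ge S_*^2,\qquad \liminf\frac{L^2D^Y}K\ge M(S_*). \tag{7}$$
We allow a separate quantizer $q_i$ for each $Z_i$. All estimates are uniform in $i$ and in the quantizers.

Put $\lambda_i=1/(L|Q|)$ on each bounded cell $Q$ of $q_i$, and $\lambda_i=0$ elsewhere. Then $\int\lambda_i\le1$, so $I(S\lambda_i)\le\Psi(S)$. For a uniform quantizer, $I(S\lambda_i)\le\Psi_u(S)$. The proof therefore also gives (7) for uniform quantizers, with $\Psi_u$ and $M_u$.

*1) Side information.* Fix $\tau>0$ and put $\sigma=\tau/L$. Let $f_\sigma(x)=\inf_{|y-x|<\sigma}f(y)$. Then $\int f_\sigma\to1$, and the convolution of $f_\sigma$ with any probability density on $(-\sigma,\sigma)$ is at most $f$.

We may therefore generate $X=W+\sigma V$ as follows. Each $j\in T$ belongs to a set $J$ independently with probability $\int f_\sigma$. For $j\in J$, draw $W_j$ with density proportional to $f_\sigma$, and independently draw $V_j$ with density $\cos^2(\pi v/2)$ on $[-1,1]$. For $j\in T\setminus J$, set $V_j=0$ and draw $W_j$ from the remaining part of $f$. Both vectors vanish off $T$, and $|J|/K\to1$ in $L^1$.

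Give the decoder the $\sigma$-field $\mathcal G$ generated by $A,T,J,W$ and all quantization indices. Define $\mathcal G_i$ in the same way, without row $i$ and its index. Let $\mu,\mu_i$ be the corresponding conditional laws of $V\in\mathbb R^J$, with means $\bar v,\bar v_i$.

Each of these laws has density proportional to $e^{-\Theta}$ on a polytope, where $\Theta(v)=-\sum_j\ln\cos^2(\pi v_j/2)$. Since $\nabla^2\Theta\succeq\mathrm{Id}$, (F2) applies. Define $S,S_i\in[0,\tau]$ by
$$S^2=\frac{\tau^2}K\operatorname{tr}\operatorname{Cov}\mu,\qquad S_i^2=\frac{\tau^2}K\operatorname{tr}\operatorname{Cov}\mu_i .$$
Every decoder satisfies $L^2\mathrm E\|\hat X-X\|^2/K\ge\mathrm ES^2$.

By (F2), $\operatorname{Cov}\mu_i\preceq\mathrm{Id}$, and $\|v-\bar v_i\|^2/K$ has variance at most $4/K$ under $\mu_i$. The law $\mu$ is $\mu_i$ conditioned on one of at most $L$ events. For each event, its probability times the squared shift of the mean is at most $\|\operatorname{Cov}\mu_i\|$. Hence $\mathrm E\|\bar v-\bar v_i\|^2\le L$, and
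$$\mathrm E|S^2-S_i^2|\le\tau^2\big(2K^{-1/2}+L/K\big)\to0. \tag{8}$$

*2) The divergence inequality.* Let $g_i$ be the log-concave density of $Z_i$ given $(\mathcal G_i,b_i)$. Let $Q_i$ be the observed cell and $\beta_i=\beta(g_i,Q_i)$. If $b_i$ vanishes on $J$, set $\beta_i=0$.

Apply the divergence theorem to $v-\bar v$ times the density of $\mu$. The density vanishes on the faces of the cube. The flux through the two hyperplanes of measurement $i$ is $\beta_i$. All fluxes are nonnegative, so counting a facet more than once preserves the inequality
$$|J|\le\int\langle v-\bar v,\nabla\Theta\rangle\,d\mu+\sum_i\beta_i .$$

Each $(\partial_j\Theta(V))^2$ has mean $\pi^2$. By the law of large numbers, $K^{-1}\mathrm E[\|\nabla\Theta(V)\|^2\mid\mathcal G]\to\pi^2$ in $L^1$. The Cauchy–Schwarz inequality gives
$$1\le\frac{\pi S}\tau+\frac1K\sum_i\beta_i+o_{L^1}(1). \tag{9}$$

*3) The contribution of one measurement.*

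**Lemma 1.** We have
$$\mathrm E[\beta_i\mid\mathcal G_i]\le\Psi(S_i)+o_{L^1}(1),\qquad L^2\,\mathrm E\operatorname{Var}(Z_i\mid\mathcal G)\ge\mathrm EM(S_i)-o(1).$$

*Proof.* Fix a small $\delta>0$. Let $p_i=\langle b_i,\bar x_i\rangle$ with $\bar x_i=W+\sigma\bar v_i$. Then $\mathrm E[L^2(Z_i-p_i)^2\mid\mathcal G_i]=S_i^2$.

First consider the event $\{S_i<\delta\}$. By Markov's inequality, outside a further event of probability $O(\delta^{2/3})$, both $|Z_i-\mathrm E[Z_i\mid\mathcal G]|$ and $\operatorname{Var}(Z_i\mid\mathcal G)^{1/2}$ are at most $\delta^{2/3}/L$. By Berry–Esseen, $Z_i$ lies within $2\delta^{1/3}/L$ of a threshold with probability $O(\delta^{1/3}+L/\sqrt K)$. Thus (5) gives
$$\mathrm E[\beta_i;\,S_i<\delta]\le C\delta^{1/3}+o(1).$$
Also $M(S_i)\le\delta^2$ on this event. Since $\delta$ is arbitrary, it suffices to work on $\{S_i\ge\delta\}$.

Let $\chi(y)$ be the characteristic function of $L(Z_i-p_i)$ given $(\mathcal G_i,b_i)$. For $h\in[-2,2]^J$, a Taylor expansion gives
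$$\mathrm E_{b_i}e^{\mathrm iy\tau\langle b_i,h\rangle}=e^{-y^2\tau^2\|h\|^2/(2K)}+O(K^{-1/2}).$$
Use this with $h=v-\bar v_i$ and with $h=v-v'$, where $v,v'$ are independent samples from $\mu_i$. By (F2), $\tau^2\|h\|^2/K$ is within $O(K^{-1/2})$ in $L^2$ of $S_i^2$ and of $2S_i^2$, respectively. Therefore
$$\mathrm E\big|\chi(y)-e^{-y^2S_i^2/2}\big|^2=O(K^{-1/2}),$$
locally uniformly in $y$. By Esseen's smoothing inequality and (F3), the conditional density $g$ of $L(Z_i-p_i)/S_i$ satisfies $\sup_ze^{|z|}|g-\phi|\to0$ in probability.

It follows that $\beta(g,Q)-\beta(\phi,Q)$ and $v(g,Q)-v(\phi,Q)$ tend to zero uniformly over intervals that meet a fixed $[-r,r]$. For intervals inside $[-r-1,r+1]$, use that $g/\phi\to1$ uniformly there. The other intervals that meet $[-r,r]$ have mass bounded below. The cells that miss $[-r,r]$ have small total mass when $r$ is large, and both $\beta$ and $v(\phi,\cdot)$ are bounded.

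Put $s=S_i/L$ and
$$\Omega(p)=\sum_Q\Omega_Q(p,s)=1-\mathrm E\operatorname{Var}\big(G\mid q_i(p+sG)\big).$$
We have shown that
$$\mathrm E[\beta_i\mid\mathcal G_i,b_i]=\Omega(p_i)+o_P(1),\qquad L^2\,\mathrm E[\operatorname{Var}(Z_i\mid\mathcal G)\mid\mathcal G_i,b_i]\ge S_i^2(1-\Omega(p_i))-o_P(1). \tag{10}$$

It remains to average over $b_i$. Differentiating the Gaussian density gives
$$|\Omega'(p)|=s^{-1}\big|\mathrm E\big[G\,(G-\mathrm E[G\mid q_i(p+sG)])^2\big]\big|\le C/s .$$
So $\Omega$ has variation $O(rL/\delta)=o(\sqrt K)$ on $[-r,r]$. The vector $\bar x_i$ is supported on $T$ and satisfies $\|\bar x_i-X\|_\infty\le2\sigma$. Hence, given $\mathcal G_i$, the law of $p_i$ is within Kolmogorov distance $O_P(K^{-1/2})$ of a centered Gaussian with variance $1+o_P(1)$. Since $0\le\Omega\le1$,
$$\mathrm E[\Omega(p_i)\mid\mathcal G_i]=\int\phi\,\Omega+o_P(1).$$

Now compare $\int\phi\,\Omega_Q$ with $F(s/|Q|)\int_Q\phi$, using (6) and $0\le\Omega_Q\le\Pr(p+sG\in Q)$.

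- For a cell of length at most $\sqrt s$, the difference is $O(\sqrt s\,|Q|)$, because $\phi$ is Lipschitz.
- Only $O(r/\sqrt s)$ longer cells meet $[-r,r]$, and each contributes at most $\kappa s$ to either side.
- The cells that miss $[-r,r]$ contribute $O(r^{-2})$ in total to either side.

Thus $\int\phi\,\Omega=I(S_i\lambda_i)+O(r\sqrt s+r^{-2})$. Insert this in (10), let $r\to\infty$, and use $I(S_i\lambda_i)\le\Psi(S_i)$. The errors may be taken bounded, so they vanish in $L^1$. ∎

*4) Conclusion.* Let $h(x)=(1-\pi x/\tau-\alpha\Psi(x))_+$. Multiply (9) by $h(S)$ and take expectations. Since $\beta_i$ is bounded, (8) and Lemma 1 give
$$\mathrm E[h(S)\beta_i]=\mathrm E[h(S_i)\beta_i]+o(1)\le\mathrm E[h(S)\Psi(S)]+o(1).$$
It follows that $\mathrm E\,h(S)^2\to0$.

Hence $S\ge S_\tau-o_P(1)$, where $S_\tau$ is the root of $\pi x/\tau+\alpha\Psi(x)=1$. The same holds for each $S_i$. Since $M$ is continuous and nondecreasing, the two lower limits in (7) are at least $S_\tau^2$ and $M(S_\tau)$. Finally, $S_\tau\uparrow S_*$ as $\tau\to\infty$. ∎

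### D. Proof of Theorem 3

Here $S$ is again the fixed parameter in (3). An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-p})$ for every $p$. The outputs of the algorithm are bounded by $O(\sqrt K)$ and $L^2\le K$, so such failures do not affect the limits.

Put $k=\lceil K/R^3\rceil$ and $k'=\lceil K/R^2\rceil$. Call $X$ *typical* if
$$\Big|\frac{\|X\|^2}K-1\Big|\le K^{-1/4},\quad \sum_jX_j^4\le CK,\quad \|X\|_\infty\le\ln K,\quad \min_{E\subset T,\ |E|\ge k}\|X_E\|^2\ge\frac{cK}{R^9}.$$
This holds w.o.p. For the last condition, the bounded density and Chernoff's bound show that at most $k/2$ nonzero entries are smaller than $c/R^3$ in magnitude.

Let $T_x$ index the $K$ entries of $x$ of largest magnitude. Then $\|X_{T\setminus T_x}\|\le2\|x-X\|$. So for typical $X$,
$$\|x-X\|^2=o(K/R^9)\quad\Longrightarrow\quad|T\setminus T_x|<k. \tag{11}$$
For the rest of this proof we condition on an arbitrary sequence of typical signals.

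*1) The loss.* The function $\zeta_w$ is odd, and
$$\zeta_w'(y)=\gamma\big(1-\operatorname{Var}(G\mid wU+SG=y)\big).$$
The variance is that of a Gaussian restricted to an interval of length $w/S$. It is continuous in $y$, is less than one, and vanishes as $|y|\to\infty$. Hence $c_0\le\zeta_w'\le\gamma$, where $c_0>0$ can be chosen independently of $S\in(S_\lambda,S_\lambda+1]$. Also $\zeta_w''$ is bounded, being a multiple of the third conditional cumulant of $U$.

Thus $y\mapsto y-\zeta_w(y)$ is a bijection, and (3) defines an even function with
$$c_0\le\ell_w''\le(1-\gamma)^{-1},\qquad|\ell_w'''|\le C. \tag{12}$$

*2) The active rows are well conditioned.* Choose $t'<t$ and $\alpha'$ with $1+\theta<\alpha'<\alpha_{t'}$. Let $n_0=\lceil\alpha'K\rceil$ and $\mathcal A'=\{i:|Z_i|\le t'\}$.

**Lemma 2.** The following event $\mathcal E$ has probability at least $1-e^{-cK}$. We have $|\mathcal A'|>n_0$, and for all $i$ and all $D\subset T^c$ with $|D|\le k'$,
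$$\|B_{T\cup D}\|\le C,\qquad \sigma_{\min}\big(B_{\mathcal A'\setminus\{i\},\,T\cup D}\big)\ge c .$$

*Proof.* There are $e^{o(K)}$ pairs $(i,D)$, so we may fix one. The size of $\mathcal A'$ follows from the central limit theorem and Hoeffding's inequality. The norm bound is standard. For the last bound we split the unit sphere as in [26].

Let $h$ be a unit vector supported on a set $E$ of size at most $\delta K$. By Paley–Zygmund, $\sqrt K|\langle b_1,h\rangle|\ge1/2$ with probability at least $c$. Since $\|X_E\|^2\le C\sqrt\delta K$, we have $|\langle b_1,X_E\rangle|\le t'/2$ except with probability $C\sqrt\delta$. Independently, $|\langle b_1,X_{E^c}\rangle|\le t'/2$ with probability at least $c$.

For small $\delta$, Chernoff's bound therefore gives $\|B_{\mathcal A'\setminus\{i\},T\cup D}h\|\ge c_1$ except with probability $e^{-c_1K}$, where $c_1$ does not depend on $\delta$. Fix $\epsilon_0$ small compared with $c_1/C$. Then take $\delta$ so small that these sparse vectors have an $\epsilon_0$-net of size $e^{c_1K/2}$. This proves the lower bound for all unit vectors within $\epsilon_0$ of a $\delta K$-sparse unit vector.

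Any other unit vector $h$ keeps norm at least $\epsilon_0/2$ after its $\delta K$ largest entries are removed. Berry–Esseen for the remaining entries gives
$$\sup_y\Pr\big(|\sqrt K\langle b_1,h\rangle-y|\le\epsilon\big)\le C(\epsilon+K^{-1/2}).$$
Take an $\epsilon$-net of these vectors, and apply (F4) to each net point and each set of $n_0$ rows. On the norm and size events, the probability that one of these vectors has image shorter than $\epsilon$ is at most $2^m(3/\epsilon)^{K+k'}(C\epsilon)^{n_0}$. Since $\alpha'>1$, this is at most $e^{-K}$ for a small fixed $\epsilon$. ∎

*3) The estimator that knows the support.* For active $i$, put $\ell_i=\ell_{w_i}$ and $\varepsilon_i=L(Z_i-\omega_i)$. For inactive $i$, put $\ell_i=0$ and $\varepsilon_i=0$. The $\varepsilon_i$ are bounded. Let $u$ minimize
$$\mathcal L(u)=\sum_i\ell_i(\varepsilon_i+\langle b_i,u\rangle)$$
over vectors supported on $T$, and let $r_i=\varepsilon_i+\langle b_i,u\rangle$.

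**Lemma 3.** There is $\Delta(S)$, tending to zero as $S\downarrow S_\lambda$, such that
$$\limsup\frac{\mathrm E[\|u\|^2;\mathcal E]}K\le S_\lambda^2+\Delta(S),\qquad\limsup\frac{\mathrm E[\|Bu\|^2;\mathcal E]}m\le\Big(1-\frac1\alpha\Big)S_\lambda^2+\Delta(S).$$

*Proof.* In this proof all vectors and rows are restricted to $T$. On $\mathcal E$, the Hessian of $\mathcal L$ has spectrum in $[c,C]$, even after one term is removed. In particular $\|u\|\le C\sqrt K$.

*(a) Removing a row.* Let $u^i$ minimize $\mathcal L$ without its $i$th term, and let $H_i$ be the Hessian of that objective at $u^i$. If the remaining rows violate the norm or singular value bound on $T$, set instead $u^i=0$ and $H_i=\mathrm{Id}$. Both are independent of $b_i$. Let $H=\nabla^2\mathcal L(u)$.

On $\mathcal E$, the optimality conditions give $u-u^i=-\bar H^{-1}b_i\,\ell_i'(r_i)$, where $\bar H$ is the average Hessian of the reduced objective between $u^i$ and $u$. Hence
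$$r_i+(b_i^\top\bar H^{-1}b_i)\,\ell_i'(r_i)=\varepsilon_i+\langle b_i,u^i\rangle . \tag{13}$$
Since $\ell_i'(r_i)$ has the sign of $r_i$, we get $|r_i|\le|\varepsilon_i+\langle b_i,u^i\rangle|$. Therefore
$$\mathrm E[r_i^4;\mathcal E]\le C,\qquad\|u-u^i\|=O_P(1). \tag{14}$$

Let $H'$ be either $\bar H$ or $H-\ell_i''(r_i)b_ib_i^\top$. Write $B_{-i}$ for $B$ without row $i$. By (12) and (14), $H'=H_i+B_{-i}^\top\Lambda B_{-i}$ with $\Lambda$ diagonal and $\|\Lambda\|_F=O_P(1)$. The resolvent identity gives
$$|b_i^\top(H'^{-1}-H_i^{-1})b_i|\le C\|\Lambda\|_F\,\|B_{-i}H_i^{-1}b_i\|_\infty=O_P\big(\sqrt{\ln K/K}\big).$$
The last step uses the independence of $b_i$. That independence also gives $b_i^\top H_i^{-1}b_i=K^{-1}\operatorname{tr}H_i^{-1}+o_P(1)$. Moreover, $\operatorname{tr}H^{-1}-\operatorname{tr}H_i^{-1}=O_P(\sqrt K)$. Thus
$$b_i^\top H'^{-1}b_i=K^{-1}\operatorname{tr}H^{-1}+o_P(1). \tag{15}$$
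The triple $\vartheta=K^{-1}(\|u\|^2,\langle u,X\rangle,\operatorname{tr}H^{-1})$ therefore differs by $o_P(1)$ from the triple formed with $u^i$ and $H_i$.

*(b) No coordinate of $u$ is large.* For $j\in T$, define $\mathcal L^{[j]}$ like $\mathcal L$, but compute $\ell_i$ and $\varepsilon_i$ from $Z_i-B_{ij}X_j$. W.o.p., all $|B_{ij}X_j|$ are at most $\delta_K=\ln^2K/\sqrt K$, and $L\delta_K\to0$.

By Berry–Esseen, only $o_P(K)$ of the $Z_i$ lie within $\delta_K$ of a threshold. For all other rows, $\ell_i$ is unchanged and $\varepsilon_i$ moves by at most $L\delta_K$. Using (14) and Cauchy–Schwarz on the exceptional rows, we get
$$\max_j\|\nabla\mathcal L^{[j]}(u)\|=o_P(\sqrt K).$$

Let $u^{[j]}$ minimize $\mathcal L^{[j]}$ subject to its $j$th coordinate being zero. The vector of loss derivatives at $u^{[j]}$ is independent of column $j$. Its norm is at most $C\sqrt K$, because $(\ell_w')^2\le C\ell_w$ and $\mathcal L^{[j]}(0)\le CK$. Hence w.o.p. $\|\nabla\mathcal L^{[j]}(u^{[j]})\|\le\ln K$ for all $j$.

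The rows in $\mathcal A'$ remain active, so every $\mathcal L^{[j]}$ is $c$-strongly convex. Consequently
$$\|u\|_\infty\le\max_j\|u-u^{[j]}\|=o_P(\sqrt K).$$
By (14), the same holds for $u^1$.

*(c) The limit of one row.* Pass to a subsequence along which $\vartheta$ converges in law. Write its possibly random limit as $(s^2+\rho^2,\rho,a)$, with $s\ge0$ and $a>0$. We claim that, jointly with $\vartheta$,
$$(Z_1,\varepsilon_1,\langle b_1,u^1\rangle)\Rightarrow(G_0,\ \varepsilon,\ sG+\rho G_0).$$
Here $G_0$ is standard Gaussian, and $G_0,G,U$ are independent of each other and of $(s,\rho,a)$. We put $\varepsilon=U/\lambda(G_0)$ if $|G_0|\le t$, and $\varepsilon=0$ otherwise.

Condition on the other rows. The convergence of the first and third coordinates follows from (b) and Lindeberg's theorem. On a step of $\lambda$ with cell length $d\asymp1/L$, the error $\varepsilon_1$ is determined by $Z_1$ modulo $d$. By Weyl's criterion it is enough to show, for fixed real $y,y'$ and integer $l\ne0$, that
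$$\mathrm E_{b_1}\exp\big(\mathrm i(2\pi l/d+y)Z_1+\mathrm iy'\langle b_1,u^1\rangle\big)\to0 .$$
This expectation is a product over $j\in T$. At least $cK$ indices satisfy $1/2\le|X_j|\le C$ and $|u^1_j|\le C$. For each of them, the characteristic function of $A_{1j}$ is evaluated at a point of magnitude $\asymp L/\sqrt K\to0$. The product is therefore at most $e^{-cL^2}$ in modulus, which proves the claim.

*(d) The limiting equations.* The definition of $H$ and the optimality of $u$ give
$$\sum_i\ell_i''(r_i)\,b_i^\top H^{-1}b_i=K,\qquad\sum_iZ_i\ell_i'(r_i)=0,\qquad\sum_i(r_i-\varepsilon_i)\ell_i'(r_i)=0 .$$
Multiply each identity by $1_{\mathcal E}$ and by a bounded continuous function of $\vartheta$, and take expectations. The rows are exchangeable, and (14) gives uniform integrability. We may thus pass to the limit using (13), (15) and (c), with the Sherman–Morrison formula for the first identity.

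To state the result, let $\ell=\ell_{1/\lambda(G_0)}$ if $|G_0|\le t$, and $\ell=0$ otherwise. Define $r$ and $\zeta$ by
$$\zeta=a\ell'(r),\qquad r+\zeta=\varepsilon+sG+\rho G_0 .$$
For almost every $(s,\rho,a)$, with expectations over $G_0,G,U$ only,
$$\alpha\,\mathrm E\frac{a\ell''(r)}{1+a\ell''(r)}=1,\qquad\mathrm E[\zeta G_0]=0,\qquad\mathrm E[(r-\varepsilon)\zeta]=0 .$$
Gaussian integration by parts in $G$ then gives
$$\alpha\mathrm E[\zeta G]=s,\qquad\mathrm E[\zeta G_0]=0,\qquad\alpha\mathrm E\zeta^2=s^2. \tag{16}$$

*(e) Solving the equations.* Let $\zeta_0=\zeta_{1/\lambda(G_0)}(\varepsilon+SG)$ if $|G_0|\le t$, and $\zeta_0=0$ otherwise. Put $r_0=\varepsilon+SG-\zeta_0$. By (3) and the definitions of $F$ and $\gamma$,
$$\ell'(r_0)=\zeta_0,\qquad\alpha\mathrm E[\zeta_0G]=S,\qquad\mathrm E[\zeta_0G_0]=0,\qquad\alpha\mathrm E\zeta_0^2=\gamma S^2 .$$
We have $r-r_0=(s-S)G+\rho G_0-\zeta+\zeta_0$. Expanding with (16) yields
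$$\alpha\mathrm E\big[(r-r_0)(\ell'(r)-\ell'(r_0))\big]=\Big(1+\frac1a\Big)\big(\alpha\mathrm E[\zeta\zeta_0]-sS\big)+(1-\gamma)S^2\le(1-\gamma)S^2,$$
where the inequality is Cauchy–Schwarz. By (12),
$$\mathrm E[(r-r_0)^2;\,|G_0|\le t]\le\frac{(1-\gamma)S^2}{\alpha c_0}.$$

On the other hand,
$$\alpha\mathrm E[(r-r_0)G;\,|G_0|\le t]=(\alpha_t-1)(s-S),\qquad\mathrm E[(r-r_0)G_0;\,|G_0|\le t]=\rho\,\mathrm E[G_0^2;\,|G_0|\le t].$$
Hence $|s-S|+|\rho|\le C\sqrt{1-\gamma}$, with $C$ independent of $S$. Also $\gamma\to1$ as $S\downarrow S_\lambda$.

Along the subsequence, the first quantity in the lemma tends to the mean of $s^2+\rho^2$. By (16), the second tends to the mean of $\mathrm E(r-\varepsilon)^2=(1-1/\alpha)s^2+\rho^2$. Every subsequence has a further subsequence of this kind, so the lemma follows. ∎

*4) Step 1 finds almost all of the support.* We show that $|T\setminus\hat T|<k$ w.o.p.

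The set $T$ is a candidate in Step 1, and $\|Z_{\mathcal A}-\omega_{\mathcal A}\|\le C\sqrt K/L$. So $Z_{\mathcal A}$ is within $C\sqrt K/L$ of the range of $B_{\mathcal A,\hat T}$. This remains true after restriction to any $n_0$ active rows.

Fix a set $\mathcal A_0$ of $n_0$ rows and a set $T'$ of size $K$ with $|T\setminus T'|\ge k$. The variables $\xi_i=\sum_{j\in T\setminus T'}B_{ij}X_j$ are independent of each other and of the columns in $T'$. Their standard deviation is at least $cR^{-9/2}$. Since $\|X\|_\infty/\sqrt K\le1/L$, Berry–Esseen gives
$$\sup_y\Pr(|\xi_i-y|\le C/L)\le CR^{9/2}/L .$$

Apply (F4) to a projection of rank $n_0-K$ that annihilates the range of $B_{\mathcal A_0,T'}$. A union bound over $\mathcal A_0$ and $T'$ bounds the failure probability on $\mathcal E$ by
$$2^m(eN/K)^K\big(CR^{9/2}/L\big)^{n_0-K}\le L^{-(\alpha'-1-\theta-o(1))K}.$$

Now consider the basis pursuit variant. The thresholds (4) give
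$$|Z_i-\omega_i|\le Z_i^2/(tn)\qquad\text{when }|Z_i|>t. \tag{17}$$
Hence $\|Z-\omega\|^2\le Cm/L$ w.o.p., and $X$ is feasible.

If $m\ge C_0K\log(eN/K)$, then with probability $1-e^{-cm}$ the restricted isometry constant $\delta_{2K}$ of $\Phi$ is below $0.4$. In that case, basis pursuit with constraint radius $\eta$ for $\Phi$ recovers every feasible $K$-sparse vector to within $C\eta$ [27, Chapters 6 and 9]. The error here is $O(\sqrt KL^{-1/3})$, and (11) applies.

*5) Step 2 matches the estimator that knows the support.* Let $g=\nabla\mathcal L(u)\in\mathbb R^N$. It vanishes on $T$. The vector $(\ell_i'(r_i))_i$ has norm at most $C\sqrt K$ and is independent of the columns outside $T$. So the other entries of $g$ are conditionally independent and uniformly Subgaussian.

Since $\ln(eN/k)=O(R)$, w.o.p. the $k$ largest entries of $g$ have total squared magnitude at most $CkR$. All other entries are then $O(\sqrt R)$. For large $R$ and every $h$, it follows that
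$$|\langle g,h\rangle|\le\tfrac R2\big(\sqrt k\|h\|+\|h_{T^c}\|_1\big).$$

Let $x$ have objective value in Step 2 no larger than that of $X+u/L$, and put $h=L(x-X)-u$. By (12) and the triangle inequality,
$$\frac{c_0}2\|(Bh)_{\mathcal A}\|^2\le-\langle g,h\rangle+R\big(\|h_{T\triangle\hat T}\|_1-\|h_{T^c}\|_1\big).$$
Since $|T\triangle\hat T|\le2k$, we obtain
$$\frac{c_0}2\|(Bh)_{\mathcal A}\|^2+\frac R2\|h_{T^c}\|_1\le2R\sqrt k\,\|h\| . \tag{18}$$

Split $T^c$ into blocks of size $k'$ in decreasing order of $|h_j|$. By (18), the norms of $h$ on the blocks after the first add up to at most
$$\|h_{T^c}\|_1/\sqrt{k'}\le4\sqrt{k/k'}\,\|h\|=o(\|h\|).$$
Lemma 2 therefore gives $\|(Bh)_{\mathcal A}\|\ge c\|h\|$ and $\|Bh\|\le C\|h\|$. Returning to (18),
$$\|h\|+\|Bh\|\le CR\sqrt k=o(\sqrt K).$$

In particular, a minimizer $\hat x$ exists on this event; elsewhere the algorithm may output zero. The vector $L(\hat x-X)$ and its image under $B$ are within $o(\sqrt K)$ of $u$ and $Bu$. W.o.p., $X$ and $Z$ lie in the two output balls, so the projections do not increase the errors. Lemma 3 completes the proof. ∎

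### E. Proof of Theorems 1 and 2

*1) The case $\alpha>1$.* The lower bounds are (7), since $M(S_*)=(1-1/\alpha)\Gamma(\alpha)$, and likewise for uniform quantizers. The strict inequality in Theorem 1 is Part 3 of Proposition 1.

Let $\lambda^*$ attain $\Psi(S_*)$ and let $S'>S_*$. Then $\alpha I(S'\lambda^*)>1$. The functional $I$ is continuous under $L^1$ convergence, because $F$ is bounded and continuous. So there are step densities $\lambda$ as in Section IV, with $t$ arbitrarily large, such that $S_\lambda<S'$. Take $t$ so large that $\theta<\alpha_t-1$. Apply Theorem 3, and let $\epsilon\downarrow0$ and $S'\downarrow S_*$.

For uniform quantizers, take the $t$ that attains $\Psi_u(\sqrt{\Gamma_u(\alpha)})$, and use $L-2$ equal cells on $[-t,t]$. Since $F<1$, we have $\alpha_t>1$. Theorem 3 therefore applies when $\theta=0$, with $S_\lambda^2=\Gamma_u(\alpha)$.

*2) The case $\alpha\le1$.* Here $S_*=\infty$. By (7), $L^2D^X/K\to\infty$ and $\liminf L^2D^Y/K\ge\pi\sqrt3/2$.

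For the upper bound, place $(1-\epsilon)L$ cells on $[-t,t]$ according to a step density $\lambda$. Use the tail thresholds (4) with $n=\lfloor\epsilon L/2\rfloor$, and reproduce $Z_i$ by $\omega_i$. On $[-t,t]$, the squared error times $L^2$ has variation $O(L)$, so Berry–Esseen allows us to replace $Z_i$ by $G$ there. Together with (17), this gives
$$\limsup L^2\,\mathrm E(Z_i-\omega_i)^2\le\frac1{12(1-\epsilon)^2}\int_{-t}^t\frac\phi{\lambda^2}+\frac C{\epsilon^2t^2}.$$
Let $\lambda$ approach a multiple of $\phi^{1/3}$ on $[-t,t]$. Then let $t\to\infty$, and finally $\epsilon\to0$. The right side tends to $\pi\sqrt3/2$.

*3) Above the threshold.* Suppose $\alpha>1$ and $\liminf R^{-1}\log_2(N/K)>\alpha-1$. Fix $C_1>0$. Given $A$, a decoder has at most $L^m$ possible outputs $x$.

If $X$ is typical and $\|X-x\|\le C_1\sqrt K/L$, then (11) leaves at most $2^K(eN/k)^k$ possible supports. Each has probability at most $(K/N)^K$. Given the support, the bounded density and the volume of a Euclidean ball bound the probability of being this close to $x$ by $(C/L)^K$. Thus
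$$\Pr\big(\|\hat X-X\|\le C_1\sqrt K/L\big)\le o(1)+C^KL^{m-K}(eN/k)^k(K/N)^K .$$
The base-two logarithm of the last term is
$$K\big[(\alpha-1+o(1))R-(1-o(1))\log_2(N/K)\big]\to-\infty .$$
Hence $\liminf L^2D^X/K\ge C_1^2$ for every $C_1$. ∎
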